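# A Short Proof of the Invariance of Competition Outcomes in Homogeneous Hypergraph Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Cui, Zhang, Du and Zheng classified the outcomes of a Lotka–Volterra competition on uniform hypergraphs with all-to-all lateral inhibition of equal relative strength $k>0$. The outcomes are winner-take-all (WTA), winner-share-all (WSA) and variant winner-take-all (VWTA). We give a short, self-contained proof of this classification for every interaction order, in a stronger, global form. For $k<1$, and for $k=1$ with a unique largest input, one Lyapunov identity shows that all positive solutions converge to the same equilibrium. For $k>1$, a comparison of two solutions shows that almost every positive initial state produces a single winner. The proof needs no tensor theory, no invariant manifolds and no linearization at equilibria with several winners. It also yields exact thresholds between the outcomes, which are independent of the order.

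*Key words:* Higher-order interactions, Lotka–Volterra competition, Winner-take-all, Global stability

## 1 Introduction

Mutual inhibition allows a network to select a few of its units and silence the others. Fukai and Tanaka [1] studied this mechanism in a pairwise Lotka–Volterra (LV) model. They found that the selection is governed by the strength $k$ of lateral inhibition relative to self-inhibition. Several neurons may survive when $k<1$, the neuron with the largest input wins when $k=1$, and a single neuron, possibly with a smaller input, wins when $k>1$.

LV models with group interactions have since been analyzed by tensor methods [2]. Zhao et al. [3] showed that the three regimes persist on uniform hypergraphs of any order. This is their main theorem [3, Theorems 4 and 9], supplemented by global convergence at $k=1$ [3, Theorems 5 and 10]. Their argument passes through tensor equations, the Jacobian at equilibria with an arbitrary set of winners, a matrix Lyapunov inequality and a separate limiting argument for $k=1$. For $k\ne1$, the classification it gives is local.

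Global methods for competitive networks are older. Grossberg [4] proved convergence for systems with a shared competition term, and Cohen and Grossberg [5] constructed energy functions for symmetric networks. The theorem of Champagnat, Jabin and Raoul [6] covers convergence in the present model when $k<1$. Its proof combines an energy function with finiteness of the equilibrium set, and then excludes all limits but one. When $k>1$ the energy is not convex. The usual route to a global statement then requires a convergence theorem, an unstable eigenvalue at each equilibrium with several winners, and the center-stable manifold theorem.

The proof given here avoids these steps. It has three features.

1. The cases $k<1$ and $k=1$ follow from a single identity, where for $k=1$ the largest input must be unique. The Lyapunov function is the classical one of Volterra and Goh [7, 8].
2. For $k>1$, we show that a neuron which stays in the lead becomes the sole winner if its initial state is raised by any amount. Fubini's theorem then gives VWTA for almost every positive initial state. Instability of the remaining equilibria comes as a consequence.
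3. All orders are treated at once, and the only Jacobian that appears is triangular.

The comparison in item 2 (Lemma 2) is the new step, and we know of no earlier occurrence of it. Combining a comparison principle with Fubini's theorem is Hirsch's idea for cooperative systems [9]. Following the ratios and ranking of competitors goes back to Grossberg [4, 10], and ratios are also used for $k=1$ in [3].

Section 2 sets up the model. Sections 3 and 4 contain the proofs, and Section 5 assembles the classification. Section 6 gives two examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 The High-Order LV Model

Fix $n\ge2$ neurons, an interaction order $p+1\ge2$ and $k>0$. The model of [3] is

$$
\dot z_i=z_i\Big(b_i-z_i^p-k\sum_{(i_1,\dots,i_p)\ne(i,\dots,i)}z_{i_1}\cdots z_{i_p}\Big),\qquad i=1,\dots,n,
$$

where $z_i\ge0$ is a firing rate and $b_i=1+w_i$ is the total input. We need only $b_i>0$, and we number the neurons so that $b_1\ge\dots\ge b_n$.

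Put $S(z)=z_1+\dots+z_n$. The sum in the model equals $S(z)^p-z_i^p$, so

$$
\dot z_i=z_if_i(z),\qquad f_i(z)=b_i-kS(z)^p+(k-1)z_i^p. \tag{1}
$$

Let $e_j$ be the $j$-th unit vector. The only equilibrium in which neuron $j$ alone is active is $E_j=b_j^{1/p}e_j$. A solution is called *positive* if it starts in the open orthant $\mathbb R^n_{++}$. Equilibria and stability refer to the state space $\mathbb R^n_+$.

**Definition 1** ([1, 3]). The *winners* of a convergent solution are the neurons with a positive limit. The outcome is WSA if there are several winners. It is WTA if the only winner has the largest input, and VWTA if there is one winner whose input need not be the largest.

### 2.2 Elementary Properties

Positive solutions stay positive, since $z_i(t)=z_i(0)\exp\int_0^tf_i$. Moreover, $f_i(z)\le b_i-z_i^p$ gives $z_i(t)\le\max\{z_i(0),b_i^{1/p}\}$. Thus solutions exist for all $t\ge0$, and both $z$ and $\dot z$ are bounded.

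Along a positive solution, the common term $kS^p$ cancels from ratios:

$$
\frac{d}{dt}\ln\frac{z_j}{z_i}=b_j-b_i+(k-1)(z_j^p-z_i^p). \tag{2}
$$

We use two textbook facts [11, Theorem 4.7 and Lemma 8.2]. An equilibrium is asymptotically stable if all eigenvalues of its Jacobian have negative real part. An integrable, uniformly continuous function on $[0,\infty)$ tends to zero (Barbalat's lemma).

## 3 The existence and global stability of the equilibrium point when $k\le1$

We first find a state $z^*\in\mathbb R^n_+$ with

$$
f_i(z^*)\le0,\qquad z_i^*f_i(z^*)=0\qquad\text{for all } i. \tag{3}
$$

For $k=1$ we take $z^*=E_1$, since $f_i(E_1)=b_i-b_1$. For $k<1$, write $a_+=\max\{a,0\}$ and

$$
H(s)=\frac{k}{1-k}\Big(\sum_{i=1}^n(b_i-s)_+^{1/p}\Big)^p .
$$

This is the function of [3, Proposition 2], with positive parts inserted so that it also selects the winners.

**Proposition 1.** *Let $k<1$. There is a unique $\tau\in(0,b_1)$ with $H(\tau)=\tau$, and*

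$$
z_i^*=\Big(\frac{(b_i-\tau)_+}{1-k}\Big)^{1/p}
$$

*satisfies (3). If $b_2\le kb_1$, then $z^*=E_1$. Otherwise $z^*$ has at least two positive entries.*

**Proof.** The function $H(s)-s$ is continuous and strictly decreasing. It is positive at $0$ and negative at $b_1$, which gives $\tau$. Since $kS(z^*)^p=H(\tau)=\tau$, we have $f_i(z^*)=(b_i-\tau)-(b_i-\tau)_+$, and (3) follows. Finally, $z_1^*>0$, and the other entries all vanish exactly when $b_2\le\tau$. This is equivalent to $b_2\le H(b_2)=k(b_1-b_2)/(1-k)$, that is, to $b_2\le kb_1$. $\square$

**Theorem 1.** *Let $k<1$, or let $k=1$ and $b_1>b_2$. Then $z^*$ is asymptotically stable, and every positive solution converges to it.*

**Proof.** Let $D=\{i:z_i^*>0\}$. On the invariant set $\{z\in\mathbb R^n_+:z_i>0\text{ for }i\in D\}$, define

$$
V(z)=\sum_{i\in D}\Big(z_i-z_i^*-z_i^*\ln\frac{z_i}{z_i^*}\Big)+\sum_{i\notin D}z_i .
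$$

This function vanishes at $z^*$, is positive elsewhere and has compact sublevel sets. Its derivative is $\dot V=\sum_i(z_i-z_i^*)f_i(z)$. Writing $S=S(z)$ and $S_*=S(z^*)$, we obtain from (1) and (3)

$$
\dot V=-k(S-S_*)(S^p-S_*^p)-(1-k)\sum_i(z_i-z_i^*)\big(z_i^p-(z_i^*)^p\big)+\sum_iz_if_i(z^*).
$$

All three terms are nonpositive. If $k<1$, the second vanishes only at $z^*$. If $k=1$, the third vanishes only when $z_2=\dots=z_n=0$, and the first then vanishes only at $z^*$. Hence $\dot V<0$ for $z\ne z^*$.

The sublevel sets are therefore forward invariant, which gives stability. On each compact set $\{\delta\le V\le V(z(0))\}$ with $\delta>0$, the derivative $\dot V$ is bounded above by a negative constant. So $V\to0$, and $z\to z^*$. $\square$

**Remark 1.** For $k<1$ the proof uses only (3). Hence $z^*$ is the only equilibrium at which every inactive neuron satisfies $b_i\le kS^p$. This makes the local criterion in the proof of [3, Theorem 4] global.

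## 4 The stability of single-winner equilibrium points when $k>1$

We say that neuron $j$ *leads* a solution $z$ from time $T$ if $z_j(t)\ge z_i(t)$ for all $i$ and all $t\ge T$.

**Lemma 1.** *Every positive solution is led by some neuron from some integer time.*

**Proof.** Fix $i\ne j$. By (2), the derivative of $\ln(z_j/z_i)$ equals $b_j-b_i$ at each zero of this function. If $b_i\ne b_j$, all zeros are crossed in the same direction, so there is at most one. If $b_i=b_j$, the hyperplane $z_i=z_j$ is invariant, so the solution either lies in it or never meets it. In both cases the sign of $z_j-z_i$ is eventually constant. Hence the ranking of the neurons is eventually constant. $\square$

**Lemma 2.** *Let $k>1$, and let $x$ be a positive solution led by $j$ from time $0$. For every $\varepsilon>0$, the solution $z$ with $z(0)=x(0)+\varepsilon e_j$ converges to $E_j$.*

**Proof.** For $i\ne j$, put $h_i=(z_j/z_i)/(x_j/x_i)$. At $t=0$,

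$$
z_j>x_j\qquad\text{and}\qquad h_i>1\quad\text{for all } i\ne j. \tag{4}
$$

As long as (4) holds, the inequality $x_j\ge x_i$ gives

$$
z_j^p-x_j^p=x_j^p\big((z_j/x_j)^p-1\big)\ge x_i^p\big((z_j/x_j)^p-1\big)=h_i^pz_i^p-x_i^p .
$$

Applying (2) to both solutions, we get

$$
\frac{d}{dt}\ln h_i=(k-1)\big(z_j^p-x_j^p-z_i^p+x_i^p\big)\ge(k-1)(h_i^p-1)z_i^p>0. \tag{5}
$$

Suppose that (4) first fails at time $T$. By (5), $h_i(T)>1$ for all $i\ne j$. So $z_j(T)=x_j(T)$, and therefore $z_i(T)<x_i(T)$ for all $i\ne j$. Then $S(z(T))<S(x(T))$, and (1) gives $\dot z_j(T)>\dot x_j(T)$. This is impossible, because $z_j-x_j$ is positive before $T$ and zero at $T$. Thus (4) and (5) hold for all $t\ge0$.

Fix $i\ne j$ and let $c=(k-1)(h_i(0)^p-1)>0$. Using $x_i\le x_j$ and integrating (5),

$$
z_i(t)\le\frac{z_j(t)}{h_i(t)}\le z_j(t)\exp\Big(-c\int_0^tz_i(s)^p\,ds\Big).
$$

If $\int_0^\infty z_i^p=\infty$, this bound gives $z_i\to0$. If the integral is finite, Barbalat's lemma gives $z_i\to0$.

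It follows that $\eta=k(S(z)^p-z_j^p)\to0$. By (1), the function $y=z_j^{-p}$ solves the linear equation $\dot y=p\,\big(1-(b_j-\eta)y\big)$. Since $b_j-\eta\to b_j>0$, we have $y\to1/b_j$. Hence $z\to E_j$. $\square$

**Theorem 2.** *Let $k>1$. For Lebesgue almost every positive initial state, the solution converges to some $E_j$. If $kb_j>b_1$, then $E_j$ is asymptotically stable. If $kb_j\le b_1$, then no positive solution converges to $E_j$.*

**Proof.** Let $X_j$ be the set of positive initial states whose solution is led by $j$ from time $0$ but does not converge to $E_j$. It is a Borel set, since the flow is continuous and both conditions can be tested at rational times. A line parallel to $e_j$ contains at most one point of $X_j$: given two, Lemma 2 would make the solution from the upper one converge to $E_j$. By Fubini's theorem, $X_j$ has measure zero.

The time-$N$ map $\varphi_N$ is a diffeomorphism of $\mathbb R^n_{++}$ onto an open set, so $\varphi_N^{-1}(X_j)$ also has measure zero. By Lemma 1, every positive solution starting outside the null set $\bigcup_{j}\bigcup_{N\in\mathbb N}\varphi_N^{-1}(X_j)$ converges to some $E_j$.

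In the Jacobian at $E_j$, each row $i\ne j$ vanishes off the diagonal. The eigenvalues are therefore the diagonal entries $-pb_j$ and $b_i-kb_j$ for $i\ne j$. They are all negative if $kb_j>b_1$.

If $kb_j\le b_1$, then $j\ne1$, and along every positive solution

$$
\frac{d}{dt}\ln\frac{z_1}{z_j^k}=b_1-kb_j+(k-1)\big(z_1^p+k(S(z)^p-z_j^p)\big)>0 .
$$

So $z_1/z_j^k$ cannot tend to zero, and $z$ cannot converge to $E_j$. $\square$

**Remark 2.** System (1) is competitive. However, when $k>1$ it is cooperative in the variables $z_j$ and $z_j/z_i$ ($i\ne j$) on the region where $z_j$ is largest. This is the structure behind Lemma 2, although the proof uses no result on cooperative systems.

## 5 The competition outcomes over uniform hypergraphs of arbitrary order

The following statement contains the main theorem of [3], together with its global supplement for $k=1$.

**Theorem 3.** *Consider system (1) with $n\ge2$, any order $p+1\ge2$, $k>0$ and $b_1\ge\dots\ge b_n>0$.*

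*(i) If $k<1$, every positive solution converges to the equilibrium $z^*$ of Proposition 1. The outcome is WTA if $b_2\le kb_1$, and WSA otherwise.*

*(ii) If $k=1$ and $b_1>b_2$, every positive solution converges to $E_1=(b_1^{1/p},0,\dots,0)^T$. The outcome is WTA.*

*(iii) If $k>1$, the outcome is VWTA for almost every positive initial state. The single-winner limits of positive solutions are exactly the points $E_j$ with $kb_j>b_1$.*

*In each case the limits named are asymptotically stable, and every other equilibrium is unstable.*

**Proof.** Proposition 1 and Theorems 1 and 2 give everything except the instability. Any other equilibrium lies at a positive distance from the finitely many limits named. Each of its neighborhoods meets $\mathbb R^n_{++}$ in a set of positive measure, and so contains a state whose solution tends to one of those limits. Hence it is unstable. $\square$

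**Remark 3.** The qualifications in (ii) and (iii) are necessary. If $k=1$, then by (2) neurons with equal inputs keep a constant ratio, so none of them can win alone. The assumption $b_1>b_2$ is also made in [3, Theorems 5 and 10]. If $k>1$ and all inputs are equal, there is a positive equilibrium with equal entries, so (iii) cannot hold for every positive initial state.

The results of [3, Theorems 2 and 8] on the coexistence of all neurons follow as well.

**Corollary 1.** *A positive equilibrium of (1) is asymptotically stable if and only if $k<1$. For $k<1$, one exists if and only if $H(b_n)<b_n$, and it then attracts every positive solution.*

**Proof.** For $k<1$, a positive equilibrium is itself a positive solution, so it equals $z^*$. The point $z^*$ is positive exactly when $\tau<b_n$, that is, when $H(b_n)<b_n$. For $k>1$, apply Theorem 3. For $k=1$, a positive equilibrium forces all inputs to be equal. It then lies in the continuum of equilibria $S(z)^p=b_1$, so it is not asymptotically stable. $\square$

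## 6 Examples

**Example 1.** In the ten-neuron simulations of [3], the three largest total inputs are $9$, $8.1796$ and $4.8469$. At every order, Theorem 3 places the change from WSA to WTA at $k=8.1796/9\approx0.909$. For $k=1.5$, the possible sole winners are the neurons with $b_j>6$. These are neurons 6 and 7 in the numbering of [3], where the simulated winner is neuron 6.

**Example 2.** Take $n=2$, $p=2$, $k=1/4$ and $b=(10,2)$. The inhibition tensor is positive, and it is strictly diagonally dominant because $3k<1$. Yet $b_2<kb_1$, so the outcome is WTA and there is no positive equilibrium. The existence assertion in [3, Theorems 3 and 7] therefore needs a condition on the inputs, which Corollary 1 supplies. The classification itself is unaffected.

## 7 Conclusion

For the homogeneous all-to-all model (1), the WTA/WSA/VWTA classification follows from one Lyapunov identity and one comparison of solutions. The identity handles every positive initial state when $k<1$, and when $k=1$ with a unique largest input. The comparison handles almost every positive initial state when $k>1$. The conditions that separate the outcomes, $b_2\le kb_1$ for $k<1$ and $kb_j>b_1$ for $k>1$, do not involve the interaction order.
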